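\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theo]{{\sc Remark}}

\def\rr{\mathbb R}
\def\cc{\mathbb C}
\def\pp{\mathbb P}
\def\erw{\mathbb E}
\def\cale{{\mathcal E}}
\def\calm{{\mathcal M}}

\begin{document}

\title[Large deviations on every spectral scale]
{Large deviations on every spectral scale for random matrix ensembles in mesoscopic physics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eichelsbacher and Stolz proved a large deviation principle with speed $n^2$ for a family of one-dimensional log-gases modelled on the ten symmetry classes of mesoscopic physics. We extend it to spectral windows containing about $m$ eigenvalues. The principle holds there with speed $m^2$, for every $\beta>0$ and however slowly $m$ tends to infinity. We assume that the weights are confining, convergent and uniformly H\"older, and that the equilibrium density and the effective potential follow a power law at the centre of the window. This covers almost every energy for a fixed weight with locally Lipschitz logarithm, every point of the support for a fixed real analytic potential of superlogarithmic growth on the line, and Gaussian bulk, soft and hard edges. The same proof recovers the original theorem. It rests on an estimate for Laplace transforms with error $O(m\log m)$, uniformly in $n$.
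\end{abstract}

\maketitle

In 1962 Dyson \cite{Dyson} estimated the probability of a long gap in a random spectrum by treating the nearby levels as a charged fluid and computing the work needed to displace it. His argument involves a stretch of $m$ levels, where $m$ is large but may be tiny compared with the matrix size $n$. Such windows are the natural ones in mesoscopic physics, where a random matrix is meant to describe a narrow range of energies. For the chiral and superconductor classes, the range of interest lies next to the energy zero.

The mathematical form of the fluid picture is a Large Deviation Principle (LDP). Random elements $\Xi_n$ of a topological space satisfy an LDP with speed $s_n$ and good rate function $I$ if $I$ has compact level sets and, for Borel sets $B$, all limit points of $s_n^{-1}\log\pp(\Xi_n\in B)$ lie between $-\inf_{B^\circ}I$ and $-\inf_{\overline B}I$. Take the GOE, with eigenvalue density proportional to $\prod_{i<j}|x_i-x_j|\exp(-\frac n2\sum x_i^2)$ and limiting density $\rho(x)=\frac1\pi\sqrt{2-x^2}$. Ben Arous and Guionnet \cite{BAG} proved an LDP with speed $n^2$ for $\frac1n\sum\delta_{\lambda_i}$. For this ensemble our result says that, if $|E|<\sqrt2$, $m\to\infty$ and $m=o(n)$, then
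$$\frac1m\sum_i\delta_{n(\lambda_i-E)/m}$$
satisfies an LDP with speed $m^2$. The rate of a measure $\nu$ is half the logarithmic energy of $\nu-\rho(E)\,dx$.

Eichelsbacher and Stolz \cite{ES} extended the theorem of \cite{BAG} to a class of densities with varying weights, designed for all ten symmetry classes. Later work allows weak confinement \cite{Hardy,DLR}, other interactions \cite{CGZ,GZ}, general reference measures \cite{BLW,Berman2}, and varying temperature together with singular weights \cite{WZ}. These results concern the spectrum as a whole. Lebl\'e and Serfaty \cite{LS} obtained an LDP with speed $n$ for a different observable, the averaged microscopic configuration.

For windows, the closest results known to us concern particular limit processes and use their descriptions by random operators or diffusions. Holcomb and Valk\'o \cite{HV} proved an LDP for the number of ${\rm Sine}_\beta$ points in a long interval, and Holcomb \cite{Holcomb} treated the hard edge. Zhong \cite{Zhong} proved an LDP for the Airy point process, following the prediction in \cite{CGKLT}. Local empirical measures of higher-dimensional Coulomb gases at intermediate temperature are studied in \cite{PG}. We know of no LDP in shrinking windows for one-dimensional ensembles with general weights. The local laws of \cite{BEY,BMP,Peilen} assume a smooth potential and a regular equilibrium measure. They do not apply directly, because a deviation of the size considered here opens new gaps inside the window.

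We therefore prove a local law that needs no information on the shape of the support and whose constants do not depend on $n$. Its starting point is that each particle almost maximizes the weighted polynomial formed by the others. This idea is due to Ameur \cite{Ameur} for planar gases, see also \cite{AR}. Thoma \cite{Thoma} has used maximum principles for Coulomb gases, and similar potential estimates are classical for Fekete points \cite{AB}. We add a barrier and a self-improving bound on the expected number of particles, which together remove the dependence on $n$. The passage to an LDP through a differentiable equilibrium energy follows the approach of Berman \cite{Berman1}.

Section \ref{ens} introduces the ensembles and the potential theory we need. Section \ref{loc} proves the local law. Section \ref{ldp} contains the main result, Theorem \ref{main}. In Section \ref{app} we check its hypotheses for Lipschitz weights, for analytic weights and for Gaussian Hamiltonian ensembles.

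\section{Hamiltonian ensembles as log-gases}\label{ens}

Fix $\beta>0$, $\gamma\in\mathbb N$, $\alpha>-1$ and a nondegenerate closed interval $\Sigma$, contained in $[0,\infty[$ if $\gamma$ is even. Let $N=p(n)$ satisfy $N/n\to\kappa\in\,]0,\infty[$. We consider $(\lambda_1,\dots,\lambda_N)\in\Sigma^N$ with Lebesgue density
\begin{equation}\label{dens}
\frac1{Z_n}\prod_{i<j}|x_i^\gamma-x_j^\gamma|^\beta\prod_i|x_i|^\alpha\,w_n(x_i)^n .
\end{equation}
The standing assumptions are:
\begin{itemize}
\item[(a1)] The $w_n:\Sigma\to[0,\infty[$ are continuous and converge locally uniformly to some $w\not\equiv0$.
\item[(a2)] For some $\epsilon>0$, the functions $(1+|x|)^{\gamma\beta\kappa+\epsilon}w_n(x)$ are bounded uniformly for large $n$.
\end{itemize}
For $\alpha=0$ this is the model of \cite{ES}, whose hypotheses imply (a1) and (a2).

By a \emph{log-gas} we mean a probability measure on $\Omega^N$ proportional to
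\begin{equation}\label{gas}
\prod_{i<j}|u_i-u_j|^\beta\prod_ie^{-\beta Q(u_i)}\sigma(du_i).
\end{equation}
Here $\Omega$ is a nondegenerate closed interval and $\sigma$ is a Radon measure with support $\Omega$. The field $Q:\Omega\to\,]-\infty,\infty]$ is continuous and not identically $\infty$, and $Q(u)-N\log|u|\to\infty$ as $|u|\to\infty$. Affine images of log-gases are log-gases. For large $n$, the points $u_i=\lambda_i^\gamma$ form a log-gas on $\Sigma^\gamma=\{x^\gamma:x\in\Sigma\}$ with
$$\sigma(du)=|u|^{\frac{\alpha+1}\gamma-1}du,\qquad Q=NV_n,\qquad V_n(u)=-\frac n{\beta N}\log w_n(u^{1/\gamma}).$$
We put $V(u)=-(\beta\kappa)^{-1}\log w(u^{1/\gamma})$.

Write $U_\mu(z)=\int\log|z-y|\,\mu(dy)$ for $z\in\cc$, and $D(z,r)$ for an open disc. We use four classical facts, see \cite{ST,Ransford}.
\begin{itemize}
\item[(P1)] Among measures of mass $N$ on $\Omega$, the energy $-\frac12\int U_\nu\,d\nu+\int Q\,d\nu$ has a unique minimizer $\mu$, the \emph{equilibrium measure}. Its support $S$ is compact and $U_\mu$ is continuous on $\cc$. For a suitable constant, $\Phi=U_\mu+{\rm const}$ is such that the \emph{effective potential} $\zeta=Q-\Phi$ is nonnegative on $\Omega$ and zero on $S$. There are no exceptional points, because $Q$ is continuous and $\Omega$ is an interval.
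\item[(P2)] If $\Psi$ is subharmonic on $\cc$, $\Psi-\Phi$ is bounded above near infinity, and $\Psi\le Q$ on $S$, then $\Psi\le\Phi$ on $\cc$.
\item[(P3)] Let $b\ge0$. If $s$ is subharmonic and $\le b$ on $D(x,r)$, and $s\le0$ on a radius, then $s(z)\le2b\sqrt{|z-x|/r}$.
\item[(P4)] The mean of $U_\mu$ over $\partial D(z,r)$ is $\int\log(r\vee|z-y|)\,\mu(dy)$. It exceeds $U_\mu(z)$ by $\int\log^+\frac r{|z-y|}\,\mu(dy)$.
\end{itemize}

For a function $g$ on $\cc$ and a signed Radon measure $\eta$ on $\rr$, set
$$[g]^2=\frac1{2\pi}\int_\cc|\nabla g|^2,\qquad\cale(\eta)=\sup_{g\in C_c^\infty(\cc)}\Bigl\{2\int g\,d\eta-[g]^2\Bigr\}.$$
Then $\sqrt\cale$ is the norm dual to $[\,\cdot\,]$, so $\cale$ is strictly convex where it is finite. By mollification, all continuous compactly supported $g\in H^1(\cc)$ may be used in the supremum. If $\eta$ is the difference of two finite measures with equal masses and finite logarithmic moments, one of them of finite energy, then $\cale(\eta)$ is the usual energy $\iint\log|x-y|^{-1}\eta(dx)\eta(dy)$. For compactly supported such $\eta$ it equals $[U_\eta]^2$. Recall also that in the plane there are cutoff functions $\chi$, equal to $1$ on a given compact set, with $[\chi]$ arbitrarily small.

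Let $\mu_n^*,S_n^*,\Phi_n^*,\zeta_n^*$ be the objects of (P1) for the field $V_n$ and mass $1$. Let $\mu^*,S^*,\Phi^*,\zeta^*$ be those for $V$. For windows we will also assume:
\begin{itemize}
\item[(a3)] For each $\epsilon>0$, the functions $w_n\vee\epsilon$ satisfy a H\"older condition uniformly for large $n$.
\end{itemize}

\begin{lem}\label{macro}
Under {\rm(a1)} and {\rm(a2)}, $\Phi_n^*\to\Phi^*$ uniformly on $\cc$, and $\zeta_n^*\wedge K\to\zeta^*\wedge K$ uniformly on $\Sigma^\gamma$ for every $K$. The limits are uniformly continuous. If {\rm(a3)} holds too, then $\Phi_n^*$ and $\zeta_n^*\wedge1$ satisfy a H\"older condition uniformly for large $n$.
\end{lem}

\begin{proof}
For large $n$ we have $V_n\ge(1+\epsilon')\log(1+|u|)-C$ with $\epsilon'>0$. Also $V_n\wedge M\to V\wedge M$ uniformly, for every $M$. By (P2), $\Phi_n^*\ge\log(1+|z|)-C$. On some fixed interval $\Phi_n^*\le V_n\le C$, and comparison with the Green function of that interval gives $\Phi_n^*\le\log(1+|z|)+C$. Hence the sets $\{\zeta_n^*\le K\}$ lie in a fixed compact set, and $V_n$ is bounded on them uniformly in $n$. The same holds for $V$.

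It follows that $\sup_{S_n^*\cup S^*}|V_n-V|\to0$. By (P2), used in both directions, this supremum bounds $\|\Phi_n^*-\Phi^*\|_\infty$. The convergence of $\zeta_n^*\wedge K$ follows. Uniform continuity is clear from (P1) and the behaviour at infinity.

Assume (a3). For $x\in S_n^*$ and small $h\in\cc$, apply (P3) on $D(x,|h|^{1/2})$, using a radius that lies in $\Sigma^\gamma$. This gives $\Phi_n^*(x+h)\le V_n(x)+C|h|^\theta$ with $C,\theta>0$ independent of $n$ and $x$. By (P2), $\Phi_n^*(\cdot+h)\le\Phi_n^*+C|h|^\theta$ on $\cc$. The assertion on $\zeta_n^*\wedge1$ follows from this and (a3).
\end{proof}

\section{A local law for tilted log-gases}\label{loc}

Consider a single log-gas \eqref{gas}, with $\mu,S,\zeta$ as in (P1) and $U=U_\mu$. One should think of coordinates in which the window has length of order one. Given $A,L,m\ge1$, put
$$\ell(z)=L+\log(1+|z|),\qquad\delta(z)=e^{-A\ell(z)}.$$
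We call the gas \emph{$(A,L,m)$-regular} if the following hold.
\begin{itemize}
\item[(r1)] $\Omega\cap[-A,A]$ has length at least $1/A$, and $\sigma(I')\ge A^{-1}(|I'|/|I|)^A\sigma(I)$ for bounded intervals $I'\subset I\subset\Omega$.
\item[(r2)] $\mu([-A,A])\ge m/A$, and $\mu([-R,R])\le e^{A\ell(R)}$ for all $R>0$.
\item[(r3)] $\int\log^+\frac{\delta(z)}{|z-y|}\,\mu(dy)\le AL$ for all $z\in\cc$.
\item[(r4)] $\zeta(y)\le\zeta(x)+AL$ whenever $x,y\in\Omega$, $|x-y|\le\delta(x)$ and $\zeta(x)\le2Am$.
\end{itemize}
For $f\in C_c(\rr)$, let $\pp^f$ be the log-gas with field $Q-f$. Let $\mu^f$ be its equilibrium measure, with support $S^f$. Replacing $Q$ by $Q-f$ lowers the minimal energy by
$$\Lambda(f)=\int(f-\zeta)\,d\mu^f-\frac12\cale(\mu^f-\mu).$$

\begin{theo}\label{law}
There is a constant $C$, depending only on $A$ and $\beta$, with the following property. Let the gas be $(A,L,m)$-regular with $m\ge C$. Let $f,g\in C^2(\rr)$ be supported in $[-A,A]$, with $\|f\|_{C^2}\le Am$. Then for all $s\ge0$,
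\begin{equation}\label{rig}
\pp^f\Bigl(\Bigl|\sum_ig(u_i)-\int g\,d\mu^f\Bigr|>C(L+s)\|g\|_{C^2}\Bigr)\le e^{-s}.
\end{equation}
Moreover,
\begin{equation}\label{lap}
\Bigl|\frac1\beta\log\erw\,e^{\beta\sum_if(u_i)}-\Lambda(f)\Bigr|\le CL\|f\|_{C^2}.
\end{equation}
\end{theo}

The {\it proof} occupies the rest of this section. All constants depend only on $A$ and $\beta$. By (r2) we have $m\le Ce^{AL}$, so $m\delta\le C$.

Put $\psi=\zeta-f$. By (P1), the constant in $v=U_{\mu^f}-U+{\rm const}$ can be chosen so that
\begin{equation}\label{obst}
v\le\psi\ \text{ on }\Omega,\qquad v=\psi\ \text{ on }S^f .
\end{equation}
The function $v$ is continuous on the Riemann sphere. It is subharmonic off $S$, and $v\le-f$ on $S$. It is superharmonic off $S^f$, and $v\ge-f$ on $S^f$. Therefore
\begin{equation}\label{vb}
|v|\le\|f\|_\infty\le Am\ \text{ on }\cc,\qquad\zeta\le2Am\ \text{ on }S^f .
\end{equation}

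For $x\in\Omega$ put $\delta_1=2^{-A-1}\delta(x)$ and $\delta_2=\delta_1/(2m^2)$, so that $\delta_2\ge e^{-C\ell(x)}$. Let $D_x$ be the closed disc of radius $\delta_2$ about $x$.

\begin{lem}\label{disc}
Let $x\in\Omega$.
\begin{itemize}
\item[(i)] If $\zeta(x)\le2Am$, then $\psi\le\psi(x)+CL$ on $\Omega\cap D(x,\delta_1)$.
\item[(ii)] $v\le\psi(x)+CL$ on $D_x$.
\item[(iii)] Let $p$ be a polynomial with $p(x)\ne0$, let $W_p=\log|p|-U$, and let $b\ge0$. Suppose $W_p\le W_p(x)+b$ on $\partial D_x$. Then $W_p\ge W_p(x)-CL$ on the closed disc of radius $e^{-b-C\ell(x)}\le\delta_2$ about $x$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) follows from (r4) and $\|f'\|_\infty\delta\le C$.

The Green function of $D(x,\delta_1)$ is at most $\log(2\delta_1/|z-y|)$, and $2\delta_1\le\delta(z)$ on this disc. By the Riesz decomposition and (r3), there is a harmonic function $H$ on $D(x,\delta_1)$ with $0\le H-U\le AL$.

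If $\zeta(x)>2Am$, then (ii) follows from \eqref{vb}. Otherwise consider the subharmonic function $v+U-H-\psi(x)$. It is at most $2Am$ on $D(x,\delta_1)$. By (r1), $\Omega$ contains a radius of this disc, and there the function is at most $CL$ by (i) and \eqref{obst}. By (P3) it is at most $CL+4Am\sqrt{\delta_2/\delta_1}\le CL+4A$ on $D_x$. This proves (ii).

For (iii), take a holomorphic $F$ with $\log|F|=\log|p|-H$. Then $|F|\le e^{b+AL}|F(x)|$ on $\partial D_x$, hence on $D_x$. By the Schwarz lemma, $|F(z)|\ge|F(x)|/2$ for $|z-x|\le\delta_2e^{-b-AL}/4$.
\end{proof}

The next lemma provides the barrier that localizes the maximum principle.

\begin{lem}\label{barrier}
There is a probability measure $\tau$ with $\frac m{2A}\tau\le\mu^f$ whose potential $B=U_\tau$ is continuous and satisfies $|B(z)-\log(1+|z|)|\le CL$ on $\cc$.
\end{lem}

\begin{proof}
Let $R=Ae^{4A^2}$. Compare the means of $v$ over $|z|=R$ and $|z|=A$. By (P4) and \eqref{vb},
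$$\int\log\frac{R\vee|y|}{A\vee|y|}\,(\mu^f-\mu)(dy)\ge-2Am .$$
The integrand lies in $[0,4A^2]$, equals $4A^2$ on $[-A,A]$ and vanishes off $[-R,R]$. So (r2) gives $\mu^f([-R,R])\ge m/(2A)$. Let $\tau$ be the normalized restriction of $\mu^f$ to $[-R,R]$. Its potential is continuous, because that of $\mu^f$ is.

Only the lower bound on $B$ for $|z|\le2R$ needs an argument. By (P4), (r3) and \eqref{vb}, $\int\log^+\frac{\delta(z)}{|z-y|}\,\mu^f(dy)\le AL+2Am$. Hence
$B(z)\ge\log\delta(z)-\frac{2A}m(AL+2Am)\ge-CL$.
\end{proof}

Normalize $\sigma$ by $\sigma([-A,A])=1$ and put $\varphi(z)=(1+|z|^2)^{-A}$. From (r1) and (r2) we get, for $x\in\Omega$ and $r\le1$,
\begin{equation}\label{sig}
\int\varphi\,d\sigma\le C,\qquad\int\varphi\,d\mu\le e^{CL},\qquad\sigma(D(x,r))\ge\frac1C\Bigl(\frac r{1+|x|}\Bigr)^A.
\end{equation}
Let $P(z)=\prod_i(z-u_i)$, $W=\log|P|-U$ and $X=W-v$. Thus $\Delta X=2\pi(\sum_i\delta_{u_i}-\mu^f)$, and $X$ is harmonic at infinity. Define a random real number $c$ by
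$$e^{\beta c}=\int\varphi(y)(1+|y|)^{-\beta}e^{\beta(W-\psi)(y)}\,\sigma(dy).$$
We show that $X$ stays close to $c$.

\medskip
The {\it upper bound} is deterministic. For $k\ge1$, the function $X-kB$ is upper semicontinuous, subharmonic off $S^f$, and tends to $-\infty$ at infinity. So it attains its maximum $M$ at some $x\in S^f$, where $v(x)=\psi(x)$. By Lemmas \ref{disc}(ii) and \ref{barrier},
$$W\le M+kB+v\le W(x)+CkL\quad\text{on }D_x .$$
By \eqref{vb} and Lemma \ref{disc}(i),(iii), we have $W-\psi\ge X(x)-CL$ at all points of $\Omega$ within distance $e^{-CkL-C\ell(x)}$ of $x$. Now \eqref{sig} gives
$$c\ge X(x)-C_1(\ell(x)+kL)=M+kB(x)-C_1(\ell(x)+kL),$$
where $C_1\ge1$ does not depend on $k$. Choose $k=C_1$. By Lemma \ref{barrier} the terms $\log(1+|x|)$ cancel, so $M\le c+CL$. Consequently
\begin{equation}\label{up}
X\le c+C\ell\quad\text{on }\cc .
\end{equation}

\medskip
For the {\it lower bound}, put $W_i(z)=W(z)-\log|z-u_i|$, a function that does not depend on $u_i$. Under $\pp^f$, the conditional law of $u_i$ given the other points is proportional to $e^{\beta(W_i-\psi)}d\sigma$. Define
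$$T=\sum_i\varphi(u_i)\,e^{-\beta(W_i-\psi)(u_i)}\int\varphi\,e^{\beta(W_i-\psi)}d\sigma,\qquad t=\frac1\beta\log^+T .$$
Given the other points, the $i$-th summand has expectation at most $\int\varphi\,d\sigma$ times the conditional expectation of $\varphi(u_i)$. Thus
\begin{equation}\label{ET}
\erw^fT\le CK,\qquad\text{where }K=\erw^f\sum_i\varphi(u_i)\le N .
\end{equation}
Each summand is at most $T$, and $|y-u_i|\le(1+|y|)(1+|u_i|)$. So almost surely, for every $i$,
$$W_i(u_i)\ge\psi(u_i)+c-C\ell(u_i)-t .$$
On the other hand, \eqref{up} and Lemma \ref{disc}(ii) give $W_i\le\psi(u_i)+c+C\ell(u_i)$ on $\partial D_{u_i}$. Apply Lemma \ref{disc}(iii) with $b=C\ell(u_i)+t$, and then Lemma \ref{disc}(ii). We obtain
\begin{equation}\label{near}
X(z)\ge c-C\ell(z)-t+\log|z-u_i|\quad\text{for }|z-u_i|\le r_i=e^{-C\ell(u_i)-t}.
\end{equation}
In particular $X\ge c-C_2\ell-2t$ on the circles $|z-u_i|=r_i$, for some constant $C_2>0$.

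Assume $m\ge2AC_2$. Then $C_2\tau\le\mu^f$, so $X+C_2B$ is superharmonic away from the $u_i$. It tends to $+\infty$ at infinity and is at least $c-CL-2t$ on the circles. By the minimum principle, the same bound holds outside the discs. Inside them we use \eqref{near} and $|z-u_i|\ge|{\rm Im}\,z|$. Together with \eqref{up} this yields
\begin{equation}\label{two}
|X(z)-c|\le C\ell(z)+2t+\log^+\frac1{|{\rm Im}\,z|}\quad\text{on }\cc .
\end{equation}

\medskip
It remains to bound $K$ without reference to $N$. For $G\in C_c^2(\cc)$, and also for $G=\varphi$, Green's formula gives
\begin{equation}\label{green}
\sum_iG(u_i)-\int G\,d\mu^f=\frac1{2\pi}\int_\cc(X-c)\,\Delta G .
\end{equation}
Likewise $\int\varphi\,d(\mu^f-\mu)=\frac1{2\pi}\int v\,\Delta\varphi\le Cm$. Take $G=\varphi$ and use \eqref{sig}, \eqref{two}, \eqref{ET} and Jensen's inequality:
$$K\le e^{CL}+C\,\erw^ft\le e^{CL}+C\log(1+CK).$$
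Since $K$ is finite, it follows that $K\le e^{CL}$. By \eqref{ET} and Markov's inequality, $\pp^f(t>CL+s/\beta)\le e^{-s}$.

Now take $G(x+iy)=g(x)\chi(y)$ in \eqref{green}, with a fixed smooth cutoff $\chi$ such that $\chi(0)=1$. Then \eqref{two} gives \eqref{rig}.

For \eqref{lap}, note that $\frac1\beta\log\erw\,e^{\beta s\sum f(u_i)}$ has $s$-derivative $\erw^{sf}\sum f(u_i)$. The function $s\mapsto\Lambda(sf)$ is a maximum of affine functions, with subgradient $\int f\,d\mu^{sf}$. Both functions vanish at $0$. By \eqref{rig}, applied to the pair $(sf,f)$, the two slopes differ by at most $CL\|f\|_{C^2}$ for $s\in[0,1]$. Integration over $s$ completes the proof of Theorem \ref{law}.\qed

\section{An LDP for the eigenvalue measure on every scale}\label{ldp}

We return to the ensembles \eqref{dens}. The window will be centred at points $E_n\in S_n^*$, near which we assume a power law.
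\begin{itemize}
\item[(a4)] In a fixed neighbourhood of $0$, the set $\Sigma^\gamma-E_n$ coincides with $\Omega_\infty$, which is $\rr$ or a closed half-line with endpoint $0$. In the corresponding neighbourhood of $E_n$, the measure $\mu_n^*$ has a density $\rho_n$ and $\zeta_n^*$ is absolutely continuous. There are $d>0$, $q>1$ and $a_\pm,b_\pm\ge0$ such that the functions
$$\rho_\infty(x)=a_\pm|x|^{d-1},\qquad\zeta_\infty(x)=b_\pm|x|^d\qquad(\pm x>0)$$
on $\Omega_\infty$ satisfy $\rho_\infty\not\equiv0$ and, as $(n,s)\to(\infty,0+)$,
$$s^{1-d}\rho_n(E_n+s\,\cdot)\to\rho_\infty,\qquad s^{1-d}(\zeta_n^*)'(E_n+s\,\cdot)\to\zeta_\infty'$$
in $L^q(\Omega_\infty\cap[-1,1])$.
\end{itemize}
The bulk corresponds to $d=1$, a soft edge to $d=3/2$ and a hard edge to $d=1/2$.

Let $\calm(\rr)$ be the space of positive Radon measures with the vague topology. Given $\Omega_\infty$, a measure $\mu_\infty$ on it and a function $\zeta_\infty\ge0$, define
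\begin{equation}\label{J}
J(\nu)=\frac12\cale(\nu-\mu_\infty)+\int\zeta_\infty\,d\nu
\end{equation}
if $\nu\in\calm(\rr)$ is carried by $\Omega_\infty$, and $J(\nu)=\infty$ otherwise.

\begin{theo}\label{main}
Assume {\rm(a1)}, {\rm(a2)} and one of the following.
\begin{itemize}
\item[(i)] {\rm(Whole spectrum.)} $m_n=N$, $E_n=0$, $r_n=1$, and $(\Omega_\infty,\mu_\infty,\zeta_\infty)=(\Sigma^\gamma,\mu^*,\zeta^*)$.
\item[(ii)] {\rm(Windows.)} Conditions {\rm(a3)} and {\rm(a4)} hold, $m_n\to\infty$, $m_n=o(n)$, $r_n=(m_n/N)^{1/d}$, and $\mu_\infty=\rho_\infty\,dx$.
\end{itemize}
Then
$$\Xi_n=\frac1{m_n}\sum_{i=1}^N\delta_{(\lambda_i^\gamma-E_n)/r_n}$$
satisfies an LDP in $\calm(\rr)$ with speed $m_n^2$ and good rate function $\beta J$. Its only zero is $\mu_\infty$.
\end{theo}

\begin{cor}\label{cons}
Assume the hypotheses of Theorem \ref{main}{\rm(ii)}.
\begin{itemize}
\item[(a)] For each bounded interval $I$, the normalized eigenvalue count $\Xi_n(I)$ satisfies an LDP with speed $m_n^2$ and good rate function $y\mapsto\beta\inf\{J(\nu):\nu(I)=y\}$.
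\item[(b)] Let $\sum_i\delta_{x_i}$ be any subsequential limit in law of $\sum_i\delta_{N^{1/d}(\lambda_i^\gamma-E_n)}$. As $m\to\infty$, the measures $\frac1m\sum_i\delta_{x_i/m^{1/d}}$ satisfy an LDP with speed $m^2$ and good rate function $\beta J$.
\end{itemize}
\end{cor}

The corollary is proved at the end of this section.

\begin{remark}
Case (i) contains the main theorem of \cite{ES}. Testing with cutoffs $\chi\uparrow1$, $[\chi]\to0$, shows that $J(\nu)<\infty$ forces $\nu(\rr)=1$. So the LDP holds on probability measures with the weak topology \cite[Lemma 4.1.5]{DZ}. Expand the energy in \eqref{J} and return to the variable $x$. At speed $n^2$ the rate function becomes
$$\frac\beta2\kappa^2\iint\log|x^\gamma-y^\gamma|^{-1}\nu(dx)\nu(dy)-\kappa\int\log w\,d\nu+{\rm const}.$$
The new assertion is case (ii).
\end{remark}

\begin{remark}
Case (ii) needs some local hypothesis. Fix $f\in C_c^\infty(\rr)$ and, for even $n$ only, multiply $w_n(x)^n$ by $\exp\bigl(\beta m_nf((x^\gamma-E_n)/r_n)\bigr)$. This preserves (a1), (a2) and the limit $w$, but adds a linear term to the rate function along even $n$. The power law itself is only a convenient sufficient condition, as the next proposition shows.
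\end{remark}

We deduce both cases of Theorem \ref{main} from one statement.

\begin{prop}\label{gen}
Let $m_n\to\infty$. Consider log-gases with a common $\beta$, arbitrary particle numbers, and data $\Omega_n,\mu_n,\zeta_n$. Put $\bar\mu_n=\mu_n/m_n$ and $\bar\zeta_n=\zeta_n/m_n$. Let $\Omega_\infty$ be a closed interval, $\mu_\infty\in\calm(\rr)$, and $\zeta_\infty:\Omega_\infty\to[0,\infty]$ continuous. Assume:
\begin{itemize}
\item[(h1)] For every large $A$ there are $L_n=o(m_n)$ such that the $n$-th gas is $(A,L_n,m_n)$-regular for large $n$.
\item[(h2)] For all $R,K>0$, the sets $\Omega_n$ and $\Omega_\infty$ agree in $[-R,R]$ for large $n$, the functions $\bar\zeta_n\wedge K$ converge uniformly there to $\zeta_\infty\wedge K$, and
$$\sup\Bigl\{\int g\,d(\bar\mu_n-\mu_\infty):\ g\in C_c^\infty(D(0,R)),\ [g]\le1\Bigr\}\to0 .$$
\end{itemize}
Then $m_n^{-1}\sum_i\delta_{u_i}$ satisfies an LDP in $\calm(\rr)$ with speed $m_n^2$ and good rate function $\beta J$, whose only zero is $\mu_\infty$.
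\end{prop}

\begin{proof}
Fix $f\in C_c^\infty(\rr)$ and put $\Lambda_\infty(f)=\sup_\nu\{\int f\,d\nu-J(\nu)\}$. We first prove
\begin{equation}\label{limit}
\frac1{\beta m_n^2}\log\erw\exp\Bigl(\beta m_n\sum_if(u_i)\Bigr)\to\Lambda_\infty(f).
\end{equation}
Let $\Lambda_n=m_n^{-2}\Lambda(m_nf)$, computed for the $n$-th gas. By (h1) and \eqref{lap}, the left side of \eqref{limit} is $\Lambda_n+O(L_n/m_n)$.

Let $\nu_n=\mu_n^{m_nf}/m_n$, and let $m_nv_n$ be the function in \eqref{obst} for the tilt $m_nf$. Then $|v_n|\le\|f\|_\infty$, and $v_n\le\bar\zeta_n-f$ with equality on the support of $\nu_n$. Put
$$e_n=\cale(\nu_n-\bar\mu_n)=[v_n]^2=-\int v_n\,d(\nu_n-\bar\mu_n).$$
Then
\begin{equation}\label{dual}
\Lambda_n=\int(f-\bar\zeta_n)\,d\nu_n-\frac{e_n}2=\frac{e_n}2-\int v_n\,d\bar\mu_n .
\end{equation}
Since $\mu_n$ competes in the tilted minimum problem, $\Lambda_n\ge\int f\,d\bar\mu_n$. Hence $e_n/2\le\int f\,d(\nu_n-\bar\mu_n)\le C_f\sqrt{e_n}$, and $e_n$ is bounded.

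{\it Upper bound.} By (h2) and the bound on $e_n$, the sequence $(\nu_n)$ is vaguely relatively compact. If $\nu_n\to\nu$ along a subsequence, then (h2) and the definition of $\cale$ give $J(\nu)\le\liminf(e_n/2+\int\bar\zeta_n\,d\nu_n)$ along it. The first expression in \eqref{dual} now yields $\limsup\Lambda_n\le\Lambda_\infty(f)$.

{\it Lower bound.} Let $J(\nu)<\infty$ and $0<\epsilon<1$. Choose $\chi\in C_c^\infty(\cc)$ with $0\le\chi\le1$, $\chi=1$ on the support of $f$, and $[\chi]\le\epsilon$. Then $[\chi v_n]\le\sqrt{e_n}+\epsilon\|f\|_\infty$, so (h2) gives $\int\chi v_n\,d(\bar\mu_n-\mu_\infty)\to0$. With $K=2\|f\|_\infty$ we have $f-\bar\zeta_n\wedge K\le-v_n$ on $\Omega_n$. Therefore
\begin{align*}
\int(f-\zeta_\infty)\,d\nu&\le\int\chi\,(f-\bar\zeta_n\wedge K)\,d\nu+o(1)\le-\int\chi v_n\,d\nu+o(1)\\
&\le\frac12\cale(\nu-\mu_\infty)+\frac12[\chi v_n]^2-\int\chi v_n\,d\bar\mu_n+o(1).
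\end{align*}
At points of the support of $\bar\mu_n$ where $\chi<1$, we have $v_n\le\bar\zeta_n-f=0$. So $-\int\chi v_n\,d\bar\mu_n\le-\int v_n\,d\bar\mu_n$. By the second expression in \eqref{dual},
$$\int f\,d\nu-J(\nu)\le\Lambda_n+C_f\,\epsilon+o(1).$$
This proves \eqref{limit}.

The functional $J$ is lower semicontinuous, convex, and strictly convex where finite. Moreover $|\int g\,d\nu|\le C_g(1+\sqrt{J(\nu)})$ for every $g\in C_c^\infty(\rr)$, so its level sets are compact. Hence, for $f_1,\dots,f_k\in C_c^\infty(\rr)$, the supremum defining $\Lambda_\infty(\sum t_jf_j)$ is finite and has a unique maximizer, which depends continuously on $t\in\rr^k$. Thus $t\mapsto\Lambda_\infty(\sum t_jf_j)$ is differentiable on $\rr^k$.

The projective form of the G\"artner--Ellis theorem \cite[Cor.~4.6.11]{DZ} states that this property and \eqref{limit} imply an LDP in the algebraic dual of $C_c^\infty(\rr)$. The speed is $\beta m_n^2$ and the rate function is the Legendre transform of $\Lambda_\infty$. By convex duality this transform is $J$, extended by $\infty$. The positive functionals form a closed subset, which is $\calm(\rr)$ with its vague topology, and the LDP restricts to it. Finally, a good rate function has a zero, and $J(\nu)=0$ forces $\nu=\mu_\infty$.
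\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We apply Proposition \ref{gen} to the points $(\lambda_i^\gamma-E_n)/r_n$. The measures $|u|^b\,du$ with $b>-1$ satisfy the inequality in (r1) for large $A$, and this inequality is invariant under affine maps. So (r1) holds in both cases.

(i) Lemma \ref{macro} gives (h2), since $\cale(\mu_n^*-\mu^*)\le2\|\Phi_n^*-\Phi^*\|_\infty$. Given a large $A$, let $\epsilon_n$ be the largest increment of $\Phi_n^*$ or $\zeta_n^*\wedge(2A+1)$ over distances at most $1/N$. By Lemma \ref{macro}, $\epsilon_n\to0$. Take $L_n=\log N+N\epsilon_n$. Then (r2) is clear and $\delta\le1/N$. So (r4) holds once $\epsilon_n<1$, and (r3) follows from (P4).

(ii) Write $m=m_n$ and $r=r_n$, so that $N=mr^{-d}$ and $r\to0$. Near the origin, the density of $\bar\mu_n$ is $r^{1-d}\rho_n(E_n+rx)$ and the derivative of $\bar\zeta_n$ is $r^{1-d}(\zeta_n^*)'(E_n+rx)$. By (a4) with $s=Rr$, these converge to $\rho_\infty$ and $\zeta_\infty'$ in $L^q(\Omega_\infty\cap[-R,R])$, for each $R$. Since $\bar\zeta_n(0)=0$, we get $\bar\zeta_n\to\zeta_\infty$ locally uniformly. The last part of (h2) follows from the trace inequality $\|g\|_{L^{q/(q-1)}(\rr)}\le C_R[g]$ for $g\in C_c^\infty(D(0,R))$.

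We prove (h1) with $L=\log m$. For $z\in\cc$ put $R=1+|z|$, so that $\delta=\delta(z)=(mR)^{-A}$. We claim that there are $C,\theta>0$, independent of $A$, such that for large $n$
\begin{equation}\label{ver}
\begin{gathered}
\mu_n([-R,R])\le CmR^d,\qquad\int\log^+\frac\delta{|z-y|}\,\mu_n(dy)\le CmR^d\delta^\theta,\\
\zeta_n(y)-\zeta_n(z)\le CmR^d\delta^\theta .
\end{gathered}
\end{equation}
The last bound is claimed for $z,y\in\Omega_n$ with $|y-z|\le\delta$ and $\zeta_n(z)\le2Am$.

By (a4) there is $s_0>0$ such that, for large $n$ and $Rr\le s_0$, the density of $\mu_n$ and the derivative of $\zeta_n$ have norm at most $CmR^d$ in $L^q(\Omega_n\cap[-R,R])$. In this range \eqref{ver} follows from H\"older's inequality.

If $Rr>s_0$, then $N\le CmR^d$, which gives the first bound. The second follows from (P4) and the H\"older continuity of $\Phi_n^*$. The third follows from that of $\zeta_n^*\wedge1$, because $2Am/N\to0$ and $r\to0$.

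Finally, $\mu_n([-1,1])/m$ has a positive limit. Together with \eqref{ver}, this gives (r2), (r3) and (r4) for every large $A$.
\end{proof}

Since $L=\log m$ in case (ii), the error in \eqref{lap} for a tilt $mf$ is $O(m\log m)$, uniformly for large $n$.

\begin{proof}[Proof of Corollary \ref{cons}]
(a) Points have capacity zero and $\mu_\infty$ has no atoms, so a measure with $J(\nu)<\infty$ has no atoms. Hence $\nu\mapsto\nu(I)$ is continuous at every such measure. This suffices for the contraction principle \cite[Thm.~4.2.1 and the remarks following it]{DZ}.

(b) Fix $f\in C_c^\infty(\rr)$. The verification of regularity above also applies when $m$ is large and fixed and $n\to\infty$. By \eqref{lap} for the tilt $2mf$, the exponentials in \eqref{limit} are then bounded in $L^2$. So along the given subsequence, their expectations converge to the corresponding expectation for the limit process.

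Given $m_k\to\infty$, choose $n_k$ in the subsequence so large that $m_k/n_k\to0$ and the two expectations differ by at most a factor $2$. Applying \eqref{limit} along $(n_k,m_k)$ shows that it holds for the limit process. The end of the proof of Proposition \ref{gen} then applies unchanged.
\end{proof}

\section{Application to Hamiltonian ensembles}\label{app}

\subsection{LDP for Lipschitz weights}

For a fixed weight, the regularity assumed in \cite{ES} already gives a universal LDP at almost every energy.

\begin{prop}
Let $N=n$ and $w_n=w$ satisfy {\rm(a1)} and {\rm(a2)}. Suppose that $\log w$ is Lipschitz on compact subsets of $\{w>0\}$. Then $\mu^*$ has a density $\rho$, and the following holds for $\mu^*$-almost every $E$. For all $m_n\to\infty$ with $m_n=o(n)$, the measures $m_n^{-1}\sum_i\delta_{n(\lambda_i^\gamma-E)/m_n}$ satisfy an LDP with speed $m_n^2$ and good rate function $\frac\beta2\cale(\nu-\rho(E)\,dx)$.
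\end{prop}

\begin{proof}
Condition (a3) is clear. Let $p(u)=u\prod_e(u-e)$, where $e$ runs through the finite endpoints of $\Sigma^\gamma$. For $u\in S^*$ and small real $h$, the point $u+hp(u)$ lies in $\Sigma^\gamma$, and its $\gamma$-th root is $u^{1/\gamma}+O(h)$. Hence
$$\Phi^*(u+hp(u))\le V(u+hp(u))\le\Phi^*(u)+C|h| .$$
The function $\Phi^*(z+hp(z))-\Phi^*(z)$ is subharmonic off $S^*$, and it is $O(h)$ on a large circle. By the maximum principle it is at most $C|h|$ inside that circle. So $\Phi^*|_\rr$ is locally Lipschitz away from the zeros of $p$.

The derivative of $\Phi^*|_\rr$ is a multiple of the Hilbert transform $\mathcal H\mu^*$. Let $\chi\in C_c^\infty(\rr)$ vanish near the zeros of $p$. The commutator $\mathcal H(\chi\mu^*)-\chi\mathcal H\mu^*$ is bounded and $O(1/|x|)$. Thus $\mathcal H(\chi\mu^*)\in L^2$, and so $\chi\mu^*\in L^2$. As $\mu^*$ has no atoms, it has a density $\rho$, which is locally in $L^2$ away from the zeros of $p$.

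Near each point of $S^*$ other than these zeros, $\zeta^*$ is Lipschitz. Its derivative vanishes almost everywhere on $S^*$. By Lebesgue's differentiation theorem in $L^2$, condition (a4) holds at $\mu^*$-almost every $E$, with $d=1$, $q=2$, $a_\pm=\rho(E)>0$ and $b_\pm=0$.
\end{proof}

\subsection{LDP for analytic weights}

Let $\gamma=1$, $\Sigma=\rr$, $N=n$ and $w_n=e^{-\beta V}$, where $V$ is real analytic and $V(u)/\log|u|\to\infty$. By \cite{DKM}, there is a real analytic function $F\not\equiv0$ such that $\mu^*$ has density $\frac1\pi\sqrt{F^-}$ and $|(\zeta^*)'|=\sqrt{F^+}$. If $F$ vanishes to order $k\ge0$ at $E\in S^*$, then (a4) holds with $d=1+k/2$. So Theorem \ref{main}(ii) applies at every point of the support. The support may consist of several intervals, and $E$ may be an interior zero of the density or an edge of higher order.

\subsection{LDP for the Gaussian Wigner--Dyson ensembles}

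In classes A, AI and AII one has $\gamma=1$, $\alpha=0$, $N=n$ and $w_n(x)=e^{-cx^2}$ with $c>0$. Thus $V(u)=u^2/R^2$ with $R=\sqrt{\beta/c}$, and $F(u)=4(u^2-R^2)/R^4$. For $|E|<R$ we get $d=1$, $\mu_\infty=\rho(E)\,dx$ and $\zeta_\infty=0$, where $\rho$ is the semicircle density. At $E=R$ we get $d=3/2$ and
$$\rho_\infty(x)=\frac1\pi\Bigl(\frac2R\Bigr)^{3/2}(x^-)^{1/2},\qquad\zeta_\infty(x)=\frac23\Bigl(\frac2R\Bigr)^{3/2}(x^+)^{3/2}.$$
These formulas hold for all $\beta>0$. The microscopic limits are, up to scaling, the ${\rm Sine}_\beta$ and ${\rm Airy}_\beta$ processes \cite{VV,RRV}. So Corollary \ref{cons}(b) gives measure-valued LDPs for both processes and every $\beta>0$; compare \cite{HV,Zhong}.

\subsection{LDP for the Gaussian chiral ensembles}

In classes BDI, AIII and CII, with blocks of size $N\le n-N$, one has $\gamma=2$ and $\Sigma=[0,\infty[$. The one-particle factor is $x^{\alpha(n)}e^{-cnx^2}$ with $\alpha(n)=\beta(n-2N)+\beta-1$, see \cite{ES}.

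Suppose $\kappa<1/2$, and absorb the power of $x$ into $w_n$. Then (a1)--(a3) hold, and
$$V_n(u)=l_nu-s_n\log u,\qquad l_n=\frac{cn}{\beta N},\qquad s_n=\frac{\alpha(n)}{2\beta N}.$$
Both parameters have positive limits. By \cite{ST}, $S_n^*$ is the interval with endpoints $e_n^\pm=(s_n+1\pm\sqrt{2s_n+1})/l_n$. The function
$$\frac{l_n}u\sqrt{|(u-e_n^-)(u-e_n^+)|}$$
equals $\pi\rho_n$ on this interval and $|(\zeta_n^*)'|$ outside it. So (a4) holds with $d=1$ at interior points of the limiting support, and with $d=3/2$ for $E_n=e_n^\pm$.

If instead $n-2N$ is constant, the next subsection applies. We make no claim for the intermediate regime $1\ll n-2N\ll n$.

\subsection{LDP for the Gaussian BdG ensembles}

In classes B/D, C, CI and DIII, the exponent $\alpha$ is constant, after separating even and odd sizes if necessary. We keep it in the factor $|x|^\alpha$ of \eqref{dens}. The formulas of the previous subsection then hold with $s_n=0$, and they cover the bulk and the upper edge.

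At zero energy, (a4) holds for any $1<q<2$, with
$$d=\frac12,\qquad\Omega_\infty=[0,\infty[,\qquad\rho_\infty(u)=\frac1\pi\sqrt{\frac{2c}{\beta\kappa u}},\qquad\zeta_\infty=0 .$$
Thus, whenever $m\to\infty$ and $m=o(n)$, the measures $\frac1m\sum_i\delta_{(N\lambda_i/m)^2}$ satisfy an LDP with speed $m^2$. The rate of a measure $\nu$ on $[0,\infty[$ is $\frac\beta2\cale(\nu-\rho_\infty\,du)$. It does not involve $\alpha$, so the LDP holds along even and odd sizes together.

\begin{thebibliography}{99}

\bibitem{Ameur} Y. Ameur, \emph{Repulsion in low temperature $\beta$-ensembles}, Comm. Math. Phys. 359 (2018).

\bibitem{AR} Y. Ameur and J. L. Romero, \emph{The planar low temperature Coulomb gas: separation and equidistribution}, Rev. Mat. Iberoam. 39 (2023).

\bibitem{AB} V. V. Andrievskii and H.-P. Blatt, \emph{Discrepancy of signed measures and polynomial approximation}, Springer, 2002.

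\bibitem{BAG} G. Ben Arous and A. Guionnet, \emph{Large deviations for Wigner's law and Voiculescu's non-commutative entropy}, Probab. Theory Related Fields 108 (1997).

\bibitem{Berman1} R. J. Berman, \emph{Determinantal point processes and fermions on complex manifolds: large deviations and bosonization}, Comm. Math. Phys. 327 (2014).

\bibitem{Berman2} R. J. Berman, \emph{Priors leading to well-behaved Coulomb and Riesz gases versus zeroth-order phase transitions -- a potential-theoretic characterization}, arXiv:1811.10249.

\bibitem{BLW} T. Bloom, N. Levenberg and F. Wielonsky, \emph{Logarithmic potential theory and large deviation}, arXiv:1407.7481.

\bibitem{BEY} P. Bourgade, L. Erd\H os and H.-T. Yau, \emph{Edge universality of beta ensembles}, Comm. Math. Phys. 332 (2014).

\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. 390 (2022).

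\bibitem{CGZ} D. Chafa\"{\i}, N. Gozlan and P.-A. Zitt, \emph{First-order global asymptotics for confined particles with singular pair repulsion}, Ann. Appl. Probab. 24 (2014).

\bibitem{CGKLT} I. Corwin, P. Ghosal, A. Krajenbrink, P. Le Doussal and L.-C. Tsai, \emph{Coulomb-gas electrostatics controls large fluctuations of the Kardar--Parisi--Zhang equation}, Phys. Rev. Lett. 121 (2018).

\bibitem{DKM} P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, \emph{New results on the equilibrium measure for logarithmic potentials in the presence of an external field}, J. Approx. Theory 95 (1998).

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

\bibitem{DLR} P. Dupuis, V. Laschos and K. Ramanan, \emph{Large deviations for configurations generated by Gibbs distributions with energy functionals consisting of singular interaction and weakly confining potentials}, arXiv:1511.06928.

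\bibitem{Dyson} F. J. Dyson, \emph{Statistical theory of the energy levels of complex systems II}, J. Math. Phys. 3 (1962).

\bibitem{ES} P. Eichelsbacher and M. Stolz, \emph{Large deviations for random matrix ensembles in mesoscopic physics}, Markov Process. Related Fields 14 (2008).

\bibitem{GZ} D. Garc\'{\i}a-Zelada, \emph{A large deviation principle for empirical measures on Polish spaces: application to singular Gibbs measures on manifolds}, arXiv:1703.02680.

\bibitem{Hardy} A. Hardy, \emph{A note on large deviations for 2D Coulomb gas with weakly confining potential}, Electron. Commun. Probab. 17 (2012).

\bibitem{Holcomb} D. Holcomb, \emph{The random matrix hard edge: rare events and a transition}, Electron. J. Probab. 23 (2018).

\bibitem{HV} D. Holcomb and B. Valk\'o, \emph{Large deviations for the ${\rm Sine}_\beta$ and ${\rm Sch}_\tau$ processes}, Probab. Theory Related Fields 163 (2015).

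\bibitem{LS} T. Lebl\'e and S. Serfaty, \emph{Large deviation principle for empirical fields of log and Riesz gases}, Invent. Math. 210 (2017).

\bibitem{PG} D. Padilla-Garza, \emph{Large deviation principle for local empirical measure of Coulomb gases at intermediate temperature regime}, arXiv preprint, 2020.

\bibitem{Peilen} L. Peilen, \emph{Local laws and a mesoscopic CLT for $\beta$-ensembles}, Comm. Pure Appl. Math. 77 (2024).

\bibitem{RRV} J. Ram\'{\i}rez, B. Rider and B. Vir\'ag, \emph{Beta ensembles, stochastic Airy spectrum, and a diffusion}, J. Amer. Math. Soc. 24 (2011).

\bibitem{Ransford} T. Ransford, \emph{Potential theory in the complex plane}, Cambridge University Press, 1995.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic potentials with external fields}, Springer, 1997.

\bibitem{Thoma} E. Thoma, \emph{A maximum principle for the Coulomb gas: microscopic density bounds, confinement estimates, and high temperature limits}, arXiv preprint, 2025.

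\bibitem{VV} B. Valk\'o and B. Vir\'ag, \emph{Continuum limits of random matrices and the Brownian carousel}, Invent. Math. 177 (2009).

\bibitem{WZ} S. Wang and Q. Zeng, \emph{Lower tail large deviations of the extreme eigenvalue of $\beta$-ensembles}, arXiv:2611.41242.

\bibitem{Zhong} C. Zhong, \emph{Large deviation principle for the Airy point process}, arXiv preprint.

\end{thebibliography}

\end{document}
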